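# Between stochastic and deterministic noise: inverse estimation against an opponent of limited entropy

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 65J20, 41A25.

*Key words and phrases.* Ill-posed problems, Gaussian noise, optimal recovery, relative entropy, minimax quantiles, Pinsker bound.

**Abstract**

A linear inverse problem on a compact ellipsoid is studied when an opponent may change the law of the Gaussian white noise within relative entropy $k$. For every bounded operator the minimax squared error is given by a determinant formula, and is attained by linear estimators, up to a relative error $O(k^{-1}\log k)$ with an absolute constant. For diagonal problems with power spectra, of degree $b>0$ and smoothness $s>0$, the passage from the Pinsker bound to the deterministic error is computed. It occurs when $k$ is of the order of the difficulty of the problem. For larger $k$, as long as the error tends to zero, an estimator that keeps the optimal stochastic rate loses asymptotically at least the factor $2^{b/(s+b)}$, and this factor is attained.

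**1.** An element $x$ of a set $\mathfrak M$ in a real separable Hilbert space $X$ is to be recovered from the data

$$y_\delta=Ax+\delta\xi, \tag{1}$$

where $A$ is a bounded linear operator and $\delta>0$. Nussbaum and Pereverzev (1999) compared two readings of (1). In the first, $\xi$ is Gaussian white noise and $e^{\rm stoc}_\delta$ is the minimax root mean square error. In the second, an opponent picks $\xi$ from the unit ball and $e^{\det}_\delta$ is the least worst-case error. For a ball of smoothness $s$ in a Hilbert scale of Sobolev type, and an operator of degree $a$ that is diagonal in this scale,

$$e^{\rm stoc}_\delta\asymp\delta^{\frac{s}{s+a+1/2}},\qquad e^{\det}_\delta\asymp\delta^{\frac{s}{s+a}}.$$

They showed that spectral cut-off attains both orders, with different cut-off points. They also showed that the difficulty of the stochastic problem, that is, the number of functionals of the data that an order optimal linear estimator needs, is $n\asymp\delta^{-1/(s+a+1/2)}$.

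Their comparison suggests the following question. How much control over a Gaussian noise does the opponent need in order to turn the first problem into the second, and what is the exact error on the way? One would also like to know whether the statistician must be told how much control the opponent has.

Let $P_x$ be the law of (1) under white noise. We say that the opponent has *strength* $k\ge0$ if, knowing $x$, he may replace $P_x$ by any law $Q$ with relative entropy $\mathrm{KL}(Q,P_x)\le k$. Put

$$e(\hat x,k)^2:=\sup_{x\in\mathfrak M}\ \sup_{\mathrm{KL}(Q,P_x)\le k}\mathbf E_Q\|\hat x-x\|^2,\qquad e_\delta(k):=\inf_{\hat x}e(\hat x,k). \tag{2}$$

Then $e_\delta(0)=e^{\rm stoc}_\delta$. Such an opponent can shift $\xi$ by any element of norm $\sqrt{2k}$. He can also condition on any event of probability at least $e^{-k}$. Therefore $e_\delta(k)$ is at least the minimax quantile of the purely Gaussian problem,

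$$q_\delta(k):=\inf\Big\{\varepsilon:\ \sup_{x\in\mathfrak M}P_x(\|\hat x-x\|>\varepsilon)\le e^{-k}\ \text{ for some }\hat x\Big\}.$$

Exact results are classical at the two ends. They are due to Pinsker (1980) for diagonal stochastic problems (see also Belitser and Levit (1995)) and to Melkman and Micchelli (1979) for deterministic ones. For one linear functional the two models were connected by Donoho (1994), and affine estimators are asymptotically optimal at high confidence (Juditsky and Nemirovski (2009)). For the whole element and a general operator, Juditsky and Nemirovski (2018) proved near-optimality of linear estimators in mean square, without the exact constant. The large deviation theory of Puhalskii and Spokoiny (1998) concerns fixed accuracy, which here means $k\asymp\delta^{-2}$. Ma, Verchand and Samworth (2024) found many minimax quantiles up to constant factors, and El Hanchi, Maddison and Erdogdu (2024) found exact ones for unconstrained parameters. An entropy constraint around a given Gaussian law of signal and data was studied by Levy and Nikoukhah (2004). The determinant that appears below is the entropy functional of $H_\infty$ control (Mustafa and Glover (1990)).

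Our main result, Theorem 1, determines $e_\delta(k)$ and $q_\delta(k)$ within the factor $1+O(k^{-1}\log k)$, uniformly over all compact ellipsoids, all bounded operators and all $\delta$. It needs no common eigenbasis, and it shows that linear estimators are optimal to this precision. For diagonal problems with power spectra, Theorem 3 shows that the two models meet when $k$ is of the order of the difficulty $n$, and gives the limiting curve. Theorems 4 and 5 concern an unknown strength. There the conclusion changes: in the same diagonal problems, for $n\ll k\ll\delta^{-2}$, linear estimators with the optimal stochastic rate lose an unbounded factor, and the best nonlinear ones lose a constant factor that we compute.

**2.** Throughout, $\mathfrak M=\{Dv:\|v\|\le1\}$ with a compact operator $D$. The ball $X_s^R$ of a Hilbert scale generated by an operator $L$ with compact inverse corresponds to $D=RL^{-s}$. Taking the noise to be white does not exclude the noises $\xi^\beta$, $0\le\beta\le a$, of Nussbaum and Pereverzev. Dividing each coordinate by its standard deviation makes such a noise white and replaces the degree $a$ by $b=a-\beta$. The deterministic error then refers to the whitened problem.

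After division by $\delta$ the data are

$$y=Kv+\xi,\qquad K=\delta^{-1}AD,$$

and $Dv$ is to be estimated. We write $P_v$ for the law of $y$. A linear estimator is $\hat x=Ty$ with a Hilbert–Schmidt operator $T$, and $e^{\rm lin}_\delta(k)$ is the infimum in (2) over these.

Three known facts will be used. The first is the variational inequality for entropy,

$$\mathbf E_QZ\le \mathrm{KL}(Q,P)+\log\mathbf E_Pe^Z. \tag{3}$$

The second is the inequality of Talagrand (1996). A finite-dimensional random vector $\zeta$ with entropy at most $k$ relative to the standard Gaussian law can be coupled with a standard Gaussian $\xi$ so that $\mathbf E\|\zeta-\xi\|^2\le2k$.

The third is the theorem of Melkman and Micchelli (1979). Let $\omega(r):=\sup\{\|Dv\|:\|v\|\le1,\ \|Kv\|\le r\}$. Then for $r>0$ we have $e^{\det}_{\delta r}=\omega(r)$ and

$$\omega^2(r)=\inf\{\mu+\nu r^2:\ \mu,\nu>0,\ D^*D\le\mu I+\nu K^*K\}. \tag{4}$$

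In particular $\omega(r)/r$ does not increase. For each pair $\mu,\nu$ in (4), the Tikhonov method $T=\nu D(\mu I+\nu K^*K)^{-1}K^*$ satisfies

$$\|Dv-T(Kv+\zeta)\|^2\le\mu\|v\|^2+\nu\|\zeta\|^2\quad\text{for all }v,\zeta\in X, \tag{5}$$

as one sees by expanding the Tikhonov functional around its minimizer.

Call a triple $(T,\mu,\nu)$ *admissible* if $\mu,\nu>0$, $T$ is any Hilbert–Schmidt operator with $\|T\|^2<\nu$, and (5) holds. Define

$$V(k):=\inf\big\{\mu+2\nu k-\nu\log\det(I-\nu^{-1}T^*T)\big\}, \tag{6}$$

the infimum being over admissible triples. All three terms are nonnegative, so $V(k')\ge(k'/k)V(k)$ for $k'\le k$.

**3.** In this section we show that (6) is the squared error sought. The lower bound is a change of measure, as in the sphere-packing bound of information theory. The obstacle is that the least favourable law may put much of its variance in a few directions, where nothing concentrates. We shall shrink these directions and put one fixed vector in their place. Here $C,C_1,C_2$ are absolute constants. Quadratic forms are identified with their symmetric matrices, and $F[\Delta]:=\operatorname{tr}(F\Delta)$.

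LEMMA 1. *Let $G_0,G_1,G_2$ be quadratic forms on $\mathbb R^d$, with $G_2$ positive definite, and let $\Delta\ge0$. There is a vector $u$ with $G_0(u)\ge G_0[\Delta]$ and $G_i(u)\le G_i[\Delta]$, $i=1,2$.*

PROOF. This is the rank bound of Pataki (1998). The function $G_0[Z]$ attains its maximum over the compact convex set $\{Z\ge0:\ G_i[Z]=G_i[\Delta],\ i=1,2\}$ at an extreme point $Z$. If $\operatorname{rank}Z\ge2$, the symmetric matrices on the range of $Z$ form a space of dimension at least 3. One of them, $E\ne0$, has $G_1[E]=G_2[E]=0$, and $Z\pm\varepsilon E$ belongs to the set for small $\varepsilon$. This is impossible, so $Z=uu^*$. ∎

The next lemma is a local limit bound without any nondegeneracy condition. A related Fourier argument was used by Barvinok and Rudelson (2022).

LEMMA 2. *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $p=(p_1,\dots,p_6)$ be centred polynomials of degree at most two in a standard Gaussian vector. For $t\in\mathbb R^6$ let $B_t$ be the quadratic part of $(t,p)$, and put $M(t)=2\|B_t\|_{HS}^2+\|t\|^2$. If*

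$$\|B_t\|^2\le\kappa M(t)\quad\text{for all }t, \tag{7}$$

*then $\mathbf Ee^{-\|p\|^2/2}\ge\frac12\det(I+\operatorname{Cov}p)^{-1/2}$.*

PROOF. We have $\mathbf Ee^{-\|p\|^2/2}=(2\pi)^{-3}\int\phi(t)e^{-\|t\|^2/2}dt$, where

$$\phi(t)=\mathbf Ee^{i(t,p)}=\prod_j(1-2i\lambda_j)^{-1/2}\exp\Big(-i\lambda_j-\frac{c_j^2}{2(1-2i\lambda_j)}\Big).$$

Here $\lambda_j$ are the eigenvalues of $B_t$, and $c_j$ are the coefficients of the linear part of $(t,p)$ in the eigenbasis. Put $U(t)=M(t)+\sum c_j^2$. This is the quadratic form of $I+\operatorname{Cov}p$.

Let $\kappa\le1/32$, so that $4\lambda_j^2\le M/8$. Concavity of the logarithm gives

$$\tfrac14\log(1+4\lambda_j^2)\ge\frac{8\lambda_j^2}{M}\log(1+M/8),\qquad \tfrac12\|t\|^2\ge\frac{4\|t\|^2}{M}\log(1+M/8).$$

Summing, and then using $e^{-x}\le(1+x/4)^{-4}$, we get

$$|\phi(t)|e^{-\|t\|^2/2}\le(1+M/8)^{-4}\exp\Big(-\frac{\sum c_j^2}{2(1+M/8)}\Big)\le(1+U/8)^{-4}.$$

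Moreover, Taylor's formula gives $\phi(t)e^{-\|t\|^2/2}=\exp(-U/2+O(\kappa^{1/2}U^{3/2}))$ whenever $\kappa U\le1/16$.

Change variables linearly so that $U$ becomes the squared norm. The integrand then has a fixed majorant, integrable on $\mathbb R^6$. As $\kappa\to0$ it tends to $e^{-U/2}$ on bounded sets, uniformly in $p$. The claim follows for small $\kappa$. ∎

LEMMA 3. *Suppose that $v\in\mathbb R^d$ and $y\in\mathbb R^m$. Let $k>0$ and $0<\eta<1$. There is a centred Gaussian law of the pair $(v,\xi)$ such that, with $y=Kv+\xi$, $\Gamma=\operatorname{Cov}(\xi\mid v)$ and $w=v-\mathbf E(v\mid y)$,*

$$\mathbf E\|v\|^2\le1-\eta,\qquad H:=\tfrac12\big(\mathbf E\|\xi\|^2-m-\log\det\Gamma\big)\le k,\qquad W:=\mathbf E\|Dw\|^2\ge(1-\eta)V(k).$$

PROOF. Let $\Sigma$ be the covariance of $(v,\xi)$. Since $\det\Gamma=\min_B\det\operatorname{Cov}(\xi-Bv)$, the function $H(\Sigma)$ is convex and lower semicontinuous. Since $\Gamma\le\operatorname{Cov}\xi$, it is nonnegative, and the first two conditions define a compact convex set $\mathcal S$. The function $\mathcal L(T,\Sigma)=\mathbf E\|Dv-Ty\|^2$ is convex in $T$ and linear in $\Sigma$, and its infimum in $T$ is $W$. By the minimax theorem it suffices to show that $\max_{\mathcal S}\mathcal L(T,\cdot)\ge(1-\eta)V(k)$ for each $T$.

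Both constraints are strict at $\Sigma=\operatorname{diag}(0,I)$. Hence there are multipliers $\mu,\nu\ge0$ with

$$\max_{\mathcal S}\mathcal L=(1-\eta)\mu+2\nu k+\sup_{H(\Sigma)<\infty}\big\{\mathcal L-\mu\mathbf E\|v\|^2-2\nu H\big\}.$$

Increase $\mu,\nu$ by arbitrarily small positive amounts. This does not increase the supremum.

Take first $v=0$ and $\operatorname{Cov}\xi=\Gamma$. The expression in braces equals $\nu\{m+\log\det\Gamma-\operatorname{tr}(I-\nu^{-1}T^*T)\Gamma\}$. It is bounded above only if $\|T\|^2<\nu$, and its maximum is then $-\nu\log\det(I-\nu^{-1}T^*T)$.

Take next $(v,\xi)=\lambda g(v_0,\zeta_0)+(0,z)$, where $v_0\ne0$ and $g\in\mathbb R$, $z\in\mathbb R^m$ are independent standard Gaussians. Then $2H=\lambda^2\|\zeta_0\|^2$, and letting $\lambda\to\infty$ gives (5) at $(v_0,\zeta_0)$. The case $v_0=0$ follows by continuity. So the triple is admissible, and the claim follows from (6). ∎

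THEOREM 1. *Let $A$ be bounded and $D$ compact. Then for all $k\ge0$*

$$q_\delta(k)^2\le e_\delta(k)^2\le e^{\rm lin}_\delta(k)^2\le V(k), \tag{8}$$

*and, with an absolute constant $C$, for all $k\ge2$*

$$q_\delta(k)^2\ge\Big(1-\frac{C\log k}{k}\Big)V(k). \tag{9}$$

PROOF. Only the last inequality in (8) needs proof. For an admissible triple and $\|v\|\le1$, Gaussian integration gives

$$2\nu\log\mathbf E_{P_v}\exp\frac{\|Dv-Ty\|^2}{2\nu}=\sup_\zeta\big\{\|Dv-T(Kv+\zeta)\|^2-\nu\|\zeta\|^2\big\}-\nu\log\det(I-\nu^{-1}T^*T).$$

The supremum is at most $\mu$, and (3) yields (8).

In proving (9) we may assume that $k$ is large and $V(k)>0$. In Steps 1–4 the problem is finite-dimensional.

*Step 1. The change of measure.* Take the law of Lemma 3, with $\eta$ to be fixed in Step 4. No constant will depend on $\eta$. The vectors $y$ and $w$ are independent. We write them as linear functions of $g'$ and $g''$ respectively, where $g=(g',g'')\in\mathbb R^m\times\mathbb R^d$ has the standard Gaussian law $\gamma$. Then $v$, $\xi$ and $z=\Gamma^{-1/2}(\xi-\mathbf E(\xi\mid v))$ are linear functions of $g$. Since $z$ is standard Gaussian, the matrix of the form $\|z\|^2$ is an orthogonal projector.

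The logarithm of the density of the conditional law of $y$ given $v$, with respect to $P_v$, is

$$\ell=\tfrac12\big(\|\xi\|^2-\|z\|^2-\log\det\Gamma\big).$$

We have $\mathbf E\ell=H\le k$ and $\mathbf Ee^{-\ell}=1$, so $\mathbf E|\ell|\le k+2$. The $L_1$ and $L_2$ norms of Gaussian polynomials of degree two are equivalent with absolute constants (Janson (1997)). Therefore $\operatorname{Var}\ell\le Ck^2$.

Let $J(g',g'')=(g',-g'')$, and consider

$$f_1=k\|v\|^2,\quad f_2=f_1\circ J,\quad f_3=\ell,\quad f_4=\ell\circ J,\quad f_5=k\|Dw\|^2/W.$$

Their quadratic parts $F_i$ satisfy $\|F_i\|_{HS}\le Ck$. For $i=3,4$ this is the variance bound. The other three forms are nonnegative with trace at most $k$.

*Step 2. Shrinking.* We construct a block diagonal contraction $S$ of $\mathbb R^m\times\mathbb R^d$ such that $|\det S|\ge k^{-C}$ and (7) holds for $B_t=S^*\big(\sum_{i\le5}t_iF_i\big)S$.

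Start with $S=I$. If (7) fails at some $t$, take a unit eigenvector $(e',e'')$ of $B_t$ whose eigenvalue has modulus $\|B_t\|$. Let $\Pi$ be the orthogonal projector on the span of $(e',0)$ and $(0,e'')$, and replace $S$ by $S(I-\Pi/2)$.

Consider an orthonormal basis that contains $(e',e'')$ and diagonalizes $\Pi$. In this basis no entry of any $B_{t'}$ grows in modulus, while one diagonal entry of $B_t$, of modulus $\|B_t\|$, is divided by 4. So the quadratic form $M$ on $\mathbb R^6$ increases nowhere, and at $t$ it drops by at least $\kappa M(t)$. Its determinant is therefore multiplied by at most $1-\kappa$. This determinant always lies between 1 and $(Ck^2)^6$, so the procedure stops after at most $C\log k$ steps. Each step divides $|\det S|$ by at most 4.

Put $\Delta=I-SS^*=\operatorname{diag}(\Delta',\Delta'')$. Then $\Delta\ge0$ and $\operatorname{tr}\Delta\le-\log\det SS^*\le C\log k$.

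*Step 3. Replacing the lost variance by one vector.* Apply Lemma 1 to $\Delta''$ and to the following forms in $g''$:

$$G_0=\|Dw\|^2,\qquad G_1=\|w\|^2,\qquad G_2=\|Kw\|^2+\|g''\|^2.$$

With the resulting vector $u$ put $g_0=(0,u)$ and $h=g_0+Sg$. The second moment matrix of $h$ is $I-\Delta+g_0g_0^*$. It is block diagonal, so it is also that of $Jh$.

On the subspace $g'=0$ we have $v=w$ and $\xi=-Kw$. Hence $F_1[\Delta]\ge kG_1[\Delta'']\ge F_1(g_0)$. Since $f_5$ depends on $g''$ only, $F_5[\Delta]\le F_5(g_0)$. The form $\Xi=\|\xi\|^2$ satisfies

$$\Xi[\Delta]\ge G_2[\Delta'']-\operatorname{tr}\Delta\ge\Xi(g_0)+\|u\|^2-\operatorname{tr}\Delta, \tag{10}$$

and the value of the form $\|z\|^2$ on $\Delta$ is at most $\operatorname{tr}\Delta$. Consequently

$$\begin{gathered}\mathbf Ef_1(h)=\mathbf Ef_2(h)\le(1-\eta)k,\qquad \mathbf Ef_5(h)\ge k,\\ \mathbf Ef_3(h)=\mathbf Ef_4(h)\le k-\tfrac12\|u\|^2+\operatorname{tr}\Delta.\end{gathered} \tag{11}$$

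Also $\|\Xi\|\le2\|F_3\|+1\le Ck$, so (10) gives $\|u\|\le Ck$.

*Step 4. The probability of a large error.* Let $p_i=f_i(h)-\mathbf Ef_i(h)$ for $i\le5$, and $p_6=(g_0,Sg)$. These polynomials in $g$ satisfy (7) and have variances at most $Ck^4$. By Lemma 2, $\mathbf Ee^{-\|p\|^2/2}\ge2k^{-C_1}$. With $\theta=(2C_1\log k)^{1/2}$ it follows that

$$\mathbb P(\|p\|\le\theta)\ge k^{-C_1}.$$

Now fix $\eta=\theta/k$, and put $k_1=k-\frac12\|u\|^2+\operatorname{tr}\Delta+\theta$. Let $\mathcal E$ be the set of points of $\mathbb R^m\times\mathbb R^d$ such that

$$\|v\|\le1,\qquad\|Dw\|^2\ge(1-\eta)W,\qquad\ell\le k_1$$

hold both at the point and at its image under $J$. By (11), $\|p\|\le\theta$ implies $h\in\mathcal E$. Since $\|h\|^2\le\|u\|^2+2p_6+\|g\|^2$, a change of variables gives

$$\gamma(\mathcal E)=|\det S|\,\mathbf E\big[1_{\mathcal E}(h)e^{(\|g\|^2-\|h\|^2)/2}\big]\ge k^{-C}e^{-\|u\|^2/2}.$$

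The map $J$ preserves $\gamma$, $\mathcal E$ and $y$, and it changes the sign of $w$. For any estimator, the error $\|\hat x(y)-Dv\|$ is therefore at least $\|Dw\|$ at one of the points $g$, $Jg$. Integrating over the Gaussian law of $v$, we obtain

$$\int_{\|v\|\le1}P_v\big(\|\hat x-Dv\|^2\ge(1-\eta)W\big)\,\mathbb P(dv)\ \ge\ \tfrac12e^{-k_1}\gamma(\mathcal E)\ >\ e^{-k}k^{-C_2}. \tag{12}$$

Hence $q_\delta(k+C_2\log k)^2\ge(1-\eta)^2V(k)$. Apply this with $k'=k-C_2\log k$ in place of $k$, and use $V(k')\ge(k'/k)V(k)$. This gives (9).

*Step 5. Infinite dimension.* Choose an orthogonal projector $\Pi$ of finite rank with $\|K(I-\Pi)\|\le\varepsilon$ and $\|D(I-\Pi)\|\le\varepsilon$, and restrict $v$ to its range. The part of $y$ orthogonal to the range of $K\Pi$ is then independent noise, and (12) holds conditionally on it. So (9) holds with the value $V_\Pi(k)\le\|D\|^2$ of this finite-dimensional problem in place of $V(k)$.

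Let $(T,\mu,\nu)$ be optimal within $\varepsilon$ for $V_\Pi(k)$, and extend $T$ by zero. As $\varepsilon\to0$, $\nu$ stays bounded, so $\|(D-TK)(I-\Pi)\|=O(\varepsilon)$. Hence $(T,(1+\varepsilon)\mu+O(\varepsilon),(1+\varepsilon)\nu)$ is admissible for the full problem. The last term in (6) does not increase with $\nu$. Thus $V(k)\le V_\Pi(k)+O(\varepsilon)$, and the proof is complete. ∎

The order of the remainder in (9) is best possible. Let $X=\mathbb R$ and $K=D\to\infty$. The estimator $\hat x=y$ shows that $q_\delta(k)^2\le2k$. On the other hand, (5) forces $T\to1$ for nearly optimal triples, so that

$$V(k)\to\inf_{\nu>1}\{2\nu k-\nu\log(1-1/\nu)\}\ge2k+\log 2k.$$

**4.** We now follow the error from one model to the other. Let $s_j(K)$ be the singular values of $K$, and let $N$ be the least positive integer with $s_{N+1}(K)^2\le N$. Let $\Pi$ be the projector on the first $N$ left singular vectors of $K$, and put $\rho=\|\Pi y-Kv\|$. For $\|v\|\le1$ we have $\rho^2\le\|\Pi\xi\|^2+N$. By Talagrand's inequality,

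$$(\mathbf E_Q\rho^2)^{1/2}\le\sqrt{2k}+2\sqrt N\quad\text{if }\ \mathrm{KL}(Q,P_v)\le k. \tag{13}$$

LEMMA 4. *Under the assumptions of Theorem 1, $\ \omega(\sqrt{2k})\le e_\delta(k)\le\omega(\sqrt{2k}+2\sqrt N)$.*

PROOF. If $\|Kv\|^2\le2k$, the opponent can replace both $P_v$ and $P_{-v}$ by $P_0$. This gives the first inequality. For the second, apply a Tikhonov method to $\Pi y$. By (5) its squared error is at most $\mu+\nu\rho^2$, and it remains to use (13) and (4). ∎

Suppose next that the problem is diagonal. This means that we observe $x_j+\sigma_j\xi_j$, $j\ge1$, and that $\sum x_j^2/d_j^2\le1$, where $d_j,\sigma_j>0$, $d_j\to0$ and $\inf\sigma_j>0$. For $\alpha,\chi>0$ the inequality

$$(1-f)^2/\alpha+f^2/\chi\le1 \tag{14}$$

has a solution exactly when $\alpha+\chi\ge1$. Its solution of least modulus is

$$f(\alpha,\chi)=\Big(\frac{\chi-\sqrt{\alpha\chi(\alpha+\chi-1)}}{\alpha+\chi}\Big)_+ .$$

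Put $\Psi(\alpha,\chi)=-\log(1-f(\alpha,\chi)^2/\chi)$. This function is finite and continuous, and it vanishes for $\alpha\ge1$.

THEOREM 2. *In the diagonal case*

$$V(k)=\inf\Big\{\mu+2\nu k+\nu\sum_j\Psi\Big(\frac{\mu}{d_j^2},\frac{\nu}{\sigma_j^2}\Big):\ \mu,\nu>0,\ \ \frac{\mu}{d_j^2}+\frac{\nu}{\sigma_j^2}\ge1\ \text{ for all }j\Big\}.$$

*For each such pair $\mu,\nu$, the estimator that multiplies the $j$-th observation by $f(\mu/d_j^2,\nu/\sigma_j^2)$ has $e(\hat x,k)^2$ at most the corresponding value.*

PROOF. Here $D=\operatorname{diag}(d_j)$ and $K=\operatorname{diag}(d_j/\sigma_j)$. Put $\alpha_j=\mu/d_j^2$ and $\chi_j=\nu/\sigma_j^2$, and write the diagonal entries of an admissible $T$ as $f_j\sigma_j$. Take $v,\zeta$ in (5) along the $j$-th axes, and keep only the $j$-th coordinate on the left. We get

$$\big((1-f_j)d_jv_j-f_j\sigma_j\zeta_j\big)^2\le\mu v_j^2+\nu\zeta_j^2\quad\text{for all }v_j,\zeta_j.$$

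This is equivalent to (14) for $f_j,\alpha_j,\chi_j$. By Hadamard's inequality, $\det(I-\nu^{-1}T^*T)\le\prod_j(1-f_j^2/\chi_j)$. So $V(k)$ is at least the stated infimum.

Conversely, the diagonal operator with $f_j=f(\alpha_j,\chi_j)$ has finite rank and is admissible. The proof of (8) bounds its error. ∎

As $\nu\to\infty$ the weights turn into Pinsker's weights $(1-\sqrt\mu/d_j)_+$. To obtain a limiting curve we take exact powers,

$$d_j=Rj^{-s},\qquad\sigma_j=\delta j^{\,b},\qquad R,s,b>0, \tag{15}$$

and put $n=(R/\delta)^{1/(s+b+1/2)}$. This is the order of the difficulty, and $N\sim n$ as $\delta\to0$.

By Pinsker's theorem, $e^{\rm stoc}_\delta\asymp n^{-s}$, and the estimator $\hat x_P=T_Py$ with weights $(1-(j/n')^s)_+$, for a suitable $n'\asymp n$, has $e(\hat x_P,0)\sim e^{\rm stoc}_\delta$. Since $\|T_P\|=O(\delta n^b)=O(n^{-s-1/2})$, Talagrand's inequality gives

$$e(\hat x_P,k)\le e(\hat x_P,0)+\sqrt{2k}\,\|T_P\|=e^{\rm stoc}_\delta\big(1+o(1)+O(\sqrt{k/n})\big). \tag{16}$$

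THEOREM 3. *Assume (15), and let $\delta\to0$, $k=k(\delta)$.*

*(i) If $k/n\to0$, then $e_\delta(k)\sim e_\delta^{\rm stoc}$.*

*(ii) If $k/n\to\tau\in(0,\infty)$, then $e_\delta(k)^2\sim q_\delta(k)^2\sim R^2n^{-2s}\,\Phi(\tau)$, where*

$$\Phi(\tau)=\inf\Big\{\mu+2\nu\tau+\nu\int_0^\infty\Psi(\mu t^{2s},\nu t^{-2b})\,dt\Big\}$$

*and the infimum is over $\mu,\nu>0$ such that $\mu t^{2s}+\nu t^{-2b}\ge1$ for all $t>0$.*

*(iii) If $k/n\to\infty$, then $e_\delta(k)\sim q_\delta(k)\sim e^{\det}_{\delta\sqrt{2k}}$.*

PROOF. Part (i) follows from (16). Part (iii) follows from Lemma 4 and Theorem 1, since $\omega(r)/r$ does not increase.

For (ii), replace $\mu$ by $R^2n^{-2s}\mu$ and $\nu$ by $R^2n^{-2s-1}\nu$ in Theorem 2. Then $R^{-2}n^{2s}V(k)$ is the infimum defining $\Phi(k/n)$, with the integral replaced by its Riemann sum on the grid $t=j/n$ and the constraint imposed on this grid only.

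For a fixed feasible pair the integrand is continuous, tends to 0 as $t\to0$, and vanishes for large $t$. So the upper limit is at most $\Phi(\tau)$. Nearly minimizing pairs are bounded because $\tau>0$. Any limit pair satisfies the constraint for all $t>0$, and hence has $\mu,\nu>0$. By Fatou's lemma the lower limit is at least $\Phi(\tau)$. Finally, $k\to\infty$, so Theorem 1 applies. ∎

Thus the difficulty has a second meaning. It is the order of the entropy that the opponent must spend to gain anything, and with much more than this he achieves the deterministic error, constant included.

**5.** The optimal estimators above depend on $k$, just as the cut-off point of Nussbaum and Pereverzev depends on the model. We now look for one estimator to be used against all opponents. It turns out that $\omega(\sqrt{2k})$ must then be replaced by $2\omega(\sqrt{k/2})$, which is the deterministic error on the doubled set $2\mathfrak M$.

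THEOREM 4. *Let $A$ be bounded and $D$ compact. Every estimator satisfies, for all $k\ge0$,*

$$e(\hat x,0)+e(\hat x,k)\ge2\omega(\sqrt{k/2}). \tag{17}$$

*Conversely, for every estimator $\hat x$ there is one estimator $\tilde x$ such that, for all $k\ge0$,*

$$e(\tilde x,k)\le2\omega\big(\sqrt{k/2}+\tfrac52\sqrt N\big), \tag{18}$$

$$e(\tilde x,k)^2\le e(\hat x,k)^2+\frac{32(k+1)}{N}\,\omega^2(\sqrt N). \tag{19}$$

PROOF. If $\|v\|\le1$ and $\|Kv\|^2\le k/2$, the opponent can replace $P_{-v}$ by $P_v$. In $L_2(P_v)$ the estimator is then within $e(\hat x,0)$ of $Dv$ and within $e(\hat x,k)$ of $-Dv$. This proves (17).

Let $\psi(t)=\inf\{4\mu+\nu t\}$, the infimum being over the pairs in (4). This function is continuous, bounded, concave and nondecreasing on $[0,\infty)$, and $\psi(r^2)=4\omega^2(r/2)$ for $r>0$. For $v,v'$ in the unit ball,

$$\|Dv-Dv'\|^2\le\psi(\|Kv-Kv'\|^2). \tag{20}$$

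We claim that for each $u\in X$ there is a point $F(u)$ with

$$\|F(u)-Dv\|^2\le\psi(\|u-Kv\|^2)\quad\text{whenever }\|v\|\le1. \tag{21}$$

This is an extension property of Kirszbraun type, as in Grünbaum and Zarantonello (1968), and we give the short argument. Let $\zeta,\zeta'$ be independent copies of a finitely valued random element. Separating the event where both squared norms are at most $c$, we find

$$\mathbf E\min(\|\zeta-\zeta'\|^2,c)\le2\mathbf E\big[\|\zeta\|^2;\ \|\zeta\|^2\le c\big]+2c\,\mathbb P(\|\zeta\|^2>c)=2\mathbf E\min(\|\zeta\|^2,c).$$

The function $\psi$ is a nonnegative mixture of a constant and the functions $\min(t,c)$, so the same inequality holds for $\psi$. Take $\zeta=u-Kv$, where $v$ has a finitely supported law on the unit ball. By (20),

$$\min_x\mathbf E\|x-Dv\|^2=\tfrac12\mathbf E\|Dv-Dv'\|^2\le\mathbf E\psi(\|u-Kv\|^2).$$

By the minimax theorem, any finite number of the balls in (21) have a common point. By weak compactness all of them do. For $F(u)$ we take the unique minimizer of the strongly convex function $x\mapsto\sup_{\|v\|\le1}\{\|x-Dv\|^2-\psi(\|u-Kv\|^2)\}$, which depends continuously on $u$.

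Now consider the compact convex set

$$\{Dv':\ \|v'\|\le1,\ \|\Pi y-Kv'\|\le3\sqrt N\}.$$

If it is nonempty, let $\tilde x$ be the metric projection of $\hat x$ on it. Otherwise put $\tilde x=F(\Pi y)$. In both cases (20) and (21) give

$$\|\tilde x-Dv\|^2\le\psi\big((\rho+3\sqrt N)^2\big).$$

Jensen's inequality and (13) yield (18).

If $\rho\le3\sqrt N$, the set contains $Dv$, so $\|\tilde x-Dv\|\le\|\hat x-Dv\|$. If $\rho>3\sqrt N$, then

$$\|\tilde x-Dv\|^2\le4\omega^2(\rho)\le4\rho^2\omega^2(\sqrt N)/N.$$

For $Z=\frac18\rho^2\,1\{\rho^2>9N\}$ we have

$$\mathbf E_{P_v}e^Z\le1+e^{-9N/8}\,\mathbf E_{P_v}e^{\rho^2/4}\le1+e^{-7N/8}2^{N/2}\le2.$$

By (3), $\mathbf E_QZ\le k+1$, and (19) follows. ∎

THEOREM 5. *Assume (15) and let $\delta\to0$. Call $k=k(\delta)$ strong if $k/n\to\infty$ and $\delta^2k\to0$.*

*(i) If $e(\hat x,0)=O(e^{\rm stoc}_\delta)$, then for every strong $k$*

$$\liminf_{\delta\to0}\ \frac{e(\hat x,k)}{e_\delta(k)}\ge2^{\frac{b}{s+b}}.$$

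*If in addition $\hat x$ is linear, the ratio is at least $c\,(k/n)^{\frac{b}{2(s+b)}}$ for small $\delta$, with $c>0$ independent of $\delta$.*

*(ii) There is an estimator $\tilde x$, not depending on $k$, for which the ratio $e(\tilde x,k)/e_\delta(k)$ is bounded uniformly in $k\ge0$, tends to $1$ if $k/n\to0$, and tends to $2^{b/(s+b)}$ for every strong $k$.*

PROOF. Hölder's inequality gives $\omega(r)\le R^{b/(s+b)}(\delta r)^{s/(s+b)}$. An element with one nonzero coordinate, at $j\sim(R/(\delta r))^{1/(s+b)}$, shows that this is an asymptotic equality when $\delta r\to0$. Hence $\omega(\sqrt N)\asymp n^{-s}$. By Theorem 3, for strong $k$,

$$e_\delta(k)\asymp n^{-s}(k/n)^{\frac{s}{2(s+b)}},\qquad 2\omega(\sqrt{k/2})\sim2^{\frac b{s+b}}e_\delta(k).$$

The first claim of (i) now follows from (17).

Let $\hat x=Ty$, and suppose that $e(\hat x,0)\le\varepsilon$ with $\varepsilon\asymp n^{-s}$. The largest $j$ with $d_j\ge2\varepsilon$ is of order $n$. The bias at the endpoint of the $j$-th axis of $\mathfrak M$ is at most $\varepsilon$, so $T_{jj}\ge\sigma_j/2$. At $x=0$ let the opponent shift $\xi_j$ by $\sqrt{2k}$. Then

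$$e(\hat x,k)\ge\sqrt{2k}\,\sigma_j/2\asymp n^{-s}(k/n)^{1/2},$$

which proves the second claim.

For (ii), apply Theorem 4 to $\hat x_P$. For $k\le n$ use (19) and (16). For $k\ge n$ use (18), Lemma 4 and part (i). ∎

The same lower bound for the loss holds without a common eigenbasis.

COROLLARY. *Let $\mathfrak M=X_s^R$, let the eigenvalues of $L^{-1}$ be of order $1/j$, and let $\|Ax\|\asymp\|L^{-a}x\|$, where $a,s>0$. Then for every family of estimators*

$$\liminf_{\delta\to0}\ \sup_{k\ge0}\frac{e(\hat x,k)}{e_\delta(k)}\ge2^{\frac a{s+a}}.$$

PROOF. Comparison with (15) shows that $\omega(r)\asymp(\delta r)^{s/(s+a)}$ for $\delta r\le1$, and that $N\asymp\delta^{-1/(s+a+1/2)}$. Suppose that the supremum is at most $\Lambda$ along a sequence $\delta\to0$. Choose $r$ with $r/\sqrt N\to\infty$ and $\delta r\to0$. By (17) with $k=r^2/2$, and by Lemma 4,

$$2\omega(r/2)\le\Lambda\,\omega(2\sqrt N)+\Lambda\,\omega(r+2\sqrt N)=(\Lambda+o(1))\,\omega(r).$$

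Multiply these inequalities for $2r,4r,\dots,2^mr$, with $m$ fixed, and let $\delta\to0$. We get $2^m\le C\Lambda^m2^{ms/(s+a)}$, with $C$ independent of $m$. It remains to let $m\to\infty$. ∎

Under (15), therefore, one estimator can attain the Pinsker bound and be order optimal against every opponent. It must be nonlinear, and against strong opponents it loses at best the factor $2^{b/(s+b)}$. We have not determined the best constant for such an estimator in the transition zone $k\asymp n$.
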